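# Learning What to Compare: Minimax Optimal Regret from Logistic Comparisons for General Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits in which the learner compares two actions and sees one bit drawn from the logistic (Bradley–Terry) model. When rewards have range $S$, the sigmoid saturates and guarantees typically contain a factor $\kappa\asymp e^S$. We remove this factor from every term, without assuming linearity or convexity. For any class of $N$ reward functions with star number $\mathfrak d$, which is at most the eluder dimension, we obtain simple regret $\tilde O(\sqrt{\mathfrak d\log N/T}+S\mathfrak d\log N/T)$ and cumulative regret $\tilde O(S\sqrt{\mathfrak dT\log N})$. Both rates are optimal up to logarithms, even for a learner that observes numerical rewards. We then drop the dimension assumption. For every reward class, when the available actions may vary with the context, comparisons need no more samples than rewards, up to logarithms and explicit additive terms. For one fixed action set the answer is different: replacing $n$ rewards takes $\exp(\Theta(\sqrt{S\log n}))$ comparisons in the worst case.

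## 1 Introduction

We consider contextual bandits with logistic comparison feedback. In each of $T$ rounds the learner sees a context, names two actions, and is told which one won. The winning probability is the sigmoid of the difference between two unknown rewards. This is the standard model of data collection for reward models.

The difficulty is saturation. If rewards have range $S$, the slope of the sigmoid can be as small as $1/\kappa$, where $\kappa\asymp e^S$. For linear logistic bandits in dimension $d$, Liu et al. (2026) obtained simple regret with leading term $d/\sqrt{\kappa_*T}$, where $1/\kappa_*$ is the slope at the best action. Their lower-order terms are polynomial in $\kappa$. They observed that low-reward *probe* actions can make the problem much easier, and they left open a theory of probes and a treatment of contexts. With comparisons, probes are always available, because any two poor actions can be compared.

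An example shows why this matters. Let $U\subset\{\pm1\}^d$ contain $e^{\Omega(d)}$ vectors with pairwise inner products at most $d/2$, and let $v\in U$ be unknown. Action $u\in U$ has reward $\frac S2(u^\top v/d-\frac34)$, and one further safe action has reward $0$. Every $u\ne v$ loses to the safe action except with probability $e^{-S/8}$. A learner that keeps challenging the safe action therefore needs $e^{\Omega(\min\{S,d\})}$ rounds to find $v$. A learner that also compares poor actions with each other needs only $\tilde O(d^2)$ rounds, by Theorem 2 below.

How much more do comparisons cost than numerical rewards for a *general* reward class? We show that they usually cost nothing at leading order. The reason is that an interval of length $S$ contains few well-separated levels. Comparisons within a level give numerical information. Comparisons across levels give only an ordering, but that is enough to choose an action.

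In ordinary logistic bandits, Faury et al. (2020) and Abeille et al. (2021) moved $\kappa$ to lower-order terms. There an exponential cost cannot always be avoided (Dong et al., 2019; Jun et al., 2021). For comparisons, $\kappa$ multiplies the leading term in Saha (2021) and, for general classes, in Wang et al. (2023) and Xie et al. (2024). The last of these raised the question of whether this is necessary.

For linear rewards, Di et al. (2025) and Lee et al. (2025) remove $\kappa$ from the leading term. Chen et al. (2025) state a sample complexity of $\tilde O(dS^8\log N/\varepsilon^2)$, with an extension through a generalized eluder coefficient. In their linear setting our bound is $\tilde O(d\log N\,(1/\varepsilon^2+S/\varepsilon))$. Zhang et al. (2026) and Ben Yahmed et al. (2026) study saturation for general classes and are closest in scope. To our knowledge, the optimal dependence on $S$ for such classes was not known.

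Our algorithm follows the estimation-to-decisions template of Foster et al. (2021a, 2023). Our dimension is a variant of the star number of Foster et al. (2021b), and Lemma 5 is akin to their disagreement bounds. Sorting points and comparing neighbors is the idea behind the inference dimension of Kane et al. (2017). The main new step is the Level Lemma, which controls exponentially many saturated comparisons without inverting the sigmoid on any of them.

**Contributions.** **First,** we determine the minimax simple and cumulative regret for general classes up to logarithms, with no exponential term (Theorems 1 and 2). **Second,** we bound the number of comparisons by the number of rewards for every class, with no dimension assumption (Theorem 3). **Third,** we determine the worst-case cost of comparisons on a fixed action set, which is superpolynomial in $S$ but can be far below $\kappa$ (Theorem 4).

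## 2 Preliminaries

### 2.1 Notation

Let $\mu(z)=1/(1+e^{-z})$, and let $[z]=\max\{-1,\min\{1,z\}\}$ denote clipping. For a function $f$ on actions and a pair $e=(a,b)$, write
$$f(e)=f(a,b)=f(a)-f(b),\qquad \Delta_f(a)=\max_b f(b,a),\qquad \Delta_f(e)=\tfrac12\big(\Delta_f(a)+\Delta_f(b)\big).$$
The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.2 Problem Setup

A *problem* consists of a finite set of contexts, a finite menu $\mathcal A_x$ of actions for each context $x$, and a known class $\mathcal F$. Each $f\in\mathcal F$ assigns a reward function $f_x:\mathcal A_x\to\mathbb R$ to each context. Our upper bounds do not depend on the number of contexts or actions.

**Assumption 1.** The true reward $f^*$ belongs to $\mathcal F$, and $|\mathcal F|\le N$ with $N\ge2$.

**Assumption 2.** There is $S\ge1$ such that $|f_x(e)|\le S$ for all $f$, $x$ and $e$.

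In round $t$ the learner sees $X_t$, chooses a pair $E_t\in\mathcal A_{X_t}^2$, and observes $Y_t\sim\mathrm{Ber}(\mu(f^*_{X_t}(E_t)))$. The cumulative and simple regrets are
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Delta_{f^*_{X_t}}(E_t),\qquad \mathrm{SR}_T=\mathbb E\,\Delta_{f^*_X}(\hat a(X)).$$
For cumulative regret, contexts may be chosen adversarially. For simple regret, they are independent draws from an unknown distribution, $X$ is a fresh draw, and $\hat a$ is the policy returned after $T$ rounds.

Our benchmark is *reward feedback*. There the learner chooses one action and observes its reward plus standard Gaussian noise.

**Definition 1.** A *star* of size $m$ consists of a context $x$, a scale $r\ge1/(16T)$, pairs $e_1,\dots,e_m$, and functions $D_i=f^i_x-g^i_x$ with $f^i,g^i\in\mathcal F$, such that for every $i$,
$$|D_i(e_i)|>r,\qquad \sum_{j\ne i}D_i(e_j)^2\le r^2.$$
The *star number* $\mathfrak d$ is the largest size of a star, or $1$ if there is none.

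A star is an eluder sequence. Hence its size is at most the eluder dimension (Russo and Van Roy, 2013) of the reward differences at scale $1/(16T)$.

If $f_x(a)=\phi(x,a)^\top w_f(x)$ with $\phi(x,a)\in\mathbb R^d$ and arbitrary maps $w_f$, then $\mathfrak d\le2d$. Indeed, the matrix with entries $D_i(e_j)/D_i(e_i)$ has rank at most $d$, trace $m$, and squared Frobenius norm at most $2m$. Thus $m^2\le2md$. The same argument gives $\mathfrak d\le2K$ when menus have at most $K+1$ actions.

### 2.3 Online Logistic Regression

Let $P_t(x,e)$ be the posterior mean of $\mu(f_x(e))$ before round $t$, under the uniform prior on $\mathcal F$. The forecast is the clipped logit
$$Q_t(x,e)=[\mu^{-1}(P_t(x,e))].$$
It is antisymmetric: reversing the pair changes its sign.

**Lemma 1.** For any way of choosing contexts and pairs,
$$\mathbb E\sum_{t=1}^T\big([f^*_{X_t}(E_t)]-Q_t(X_t,E_t)\big)^2\le13\log N.$$

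*Proof.* The log loss of the Bayes mixture exceeds that of $f^*$ by at most $\log N$. By Pinsker's inequality, the expected sum of squared errors of $P_t$ is at most $\frac12\log N$. The map $p\mapsto[\mu^{-1}(p)]$ is Lipschitz with constant $1/\dot\mu(1)<\sqrt{26}$. ∎

## 3 Main Results

We begin with lower bounds that hold under both kinds of feedback. We then match them using comparisons alone, and finally remove the dimension assumption. All proofs are in the appendices.

### 3.1 Lower Bound

**Theorem 1.** Let $S\ge1$, $\mathfrak d\ge4$, $N\ge2T$ and $T\ge800\,\mathfrak d\log N$. Put $k=\lfloor\log N/\log(2T)\rfloor$. For each bound below there is a problem satisfying Assumptions 1 and 2, with star number at most $\mathfrak d$ and i.i.d. contexts, on which every learner has, for some $f^*$,
$$\mathrm{SR}_T\ge c\left(\sqrt{\frac{\mathfrak dk}{T}}+\frac{S\mathfrak dk}{T}\right),\qquad \mathrm{Reg}_T\ge cS\sqrt{\mathfrak dkT}.$$
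This holds under comparison feedback and under reward feedback.

The instances are of a familiar type (Agarwal et al., 2012; Helmbold et al., 2000). For simple regret, each of $k$ contexts hides one good action. For cumulative regret, each good action is hidden among many contexts, and searching means giving up a safe action. Saturation plays no role in either construction. The next theorem shows that it adds only logarithmic factors.

### 3.2 Clipped Uncertainty: Algorithm ClipDuel

ClipDuel trades regret against the error of the clipped forecast. It does not try to estimate the size of a large reward difference.

> **Algorithm 1: ClipDuel.** Input: $\gamma>0$. For $t=1,\dots,T$:
>
> 1. Form $Q_t$ and the policy $\hat a_t(x)\in\arg\min_a\max_bQ_t(x,(b,a))$.
> 2. Observe $x=X_t$. Set $\mathrm{cost}(f,e)=\Delta_{f_x}(\hat a_t(x))$ for simple regret, or $\mathrm{cost}(f,e)=\Delta_{f_x}(e)$ for cumulative regret.
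> 3. Draw $E_t$ from a distribution $q$ on pairs that minimizes
> $$\max_{f\in\mathcal F}\ \mathbb E_{e\sim q}\Big[\mathrm{cost}(f,e)-\gamma\big([f_x(e)]-Q_t(x,e)\big)^2\Big],$$
> and observe $Y_t$.
>
> Return $\hat a_t$ for a uniformly random $t$.

By minimax duality it suffices to study one context, one antisymmetric forecast $Q$ with values in $[-1,1]$, and an arbitrary distribution $\pi$ on $\mathcal F$. Dropping the context from the notation, define
$$\eta(e)=\mathbb E_{f\sim\pi}\big([f(e)]-Q(e)\big)^2,\qquad \eta=\max_e\eta(e).\tag{1}$$

**Lemma 2 (Level Lemma).** Let $\hat a$ be an action, $\mathcal B$ a set of actions, $u\in\mathbb R$, and $r\in[\frac14,S]$. Suppose $\pi(f(b,\hat a)>u)\le16\eta$ for every $b\in\mathcal B$. Then
$$\pi\Big(\max_{b\in\mathcal B}f(b,\hat a)>u+r\Big)\le\frac{C\mathfrak dS}{r}\,\eta.$$

A union bound would cost $|\mathcal B|$, and inverting the sigmoid would cost a power of $\kappa$. The lemma avoids both because the maximum in (1) includes pairs of poor actions.

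**Theorem 2 (ClipDuel Regret Bounds).** Under Assumptions 1 and 2, for every $T\ge1$, ClipDuel with the corresponding cost and a suitable $\gamma$ satisfies
$$\mathrm{SR}_T\le C\sqrt{\frac{\mathfrak d\log N}{T}}+\frac{CS\mathfrak d\log N\,\log(eS)}{T},\qquad \mathrm{Reg}_T\le CS\sqrt{\mathfrak dT\log N\,\log(eST)}.$$

The theorem also holds for an infinite class with a sup-norm $1/T$-cover of size $N$. A uniform prior on the cover gives Lemma 1 with $\log N+1$ in place of $\log N$, and the rest of the proof is unchanged.

In particular, consider the model of Liu et al. (2026) with finitely many actions, and allow the differences $\phi(a)-\phi(b)$ as probes. The expected logit gap is then $\tilde O(d/\sqrt T+Sd^2/T)$. Since $\mu(z)-\mu(z-\Delta)\le\dot\mu(z)(e^\Delta-1)$, Markov's inequality shows that their simple regret is $\tilde O(d/(\kappa_*\sqrt T))$ with probability $9/10$, once $T\ge\tilde\Omega(S^2d^2)$. These probes gain a factor $\sqrt{\kappa_*}$ and remove the exponential burn-in.

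### 3.3 Arbitrary Reward Classes

Theorems 1 and 2 concern the hardest class with a given star number. We next compare the two kinds of feedback class by class.

Let $\mathcal G$ be any set of functions from an action space $\mathcal A$ to $[0,S]$. A problem is *built on* $\mathcal G$ if its menus are subsets of $\mathcal A$ and each $f_x$ agrees on $\mathcal A_x$ with a member of $\mathcal G$, up to an additive constant. Additive constants are allowed because comparisons cannot see them.

Fix $N$. Let $n_{\rm cmp}(\varepsilon)$ be the least $T\ge1$ such that every problem built on $\mathcal G$ with $|\mathcal F|\le N$ has a learner with $\mathrm{SR}_T\le\varepsilon$, for all $f^*$ and all context distributions. Define $n_{\rm rew}(\varepsilon)$ in the same way for reward feedback.

**Theorem 3.** For every $\mathcal G$, $N\ge2$ and $\varepsilon\le1/40$,
$$n_{\rm cmp}(12\varepsilon)\le C\Lambda\left(n_{\rm rew}(\varepsilon)+\frac S\varepsilon\,n_{\rm rew}\!\left(\tfrac1{40}\right)\right)+C\left(\frac1{\varepsilon^2}+\frac{S^2}{\varepsilon}\right)\log N,$$
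where $\Lambda=\log(2n_{\rm rew}(\varepsilon))\log(S/\varepsilon)$. The bound is attained by ClipDuel.

The term $\log N/\varepsilon^2$ is the cost of choosing between two actions. If some pair has differences $5\varepsilon$ and $-5\varepsilon$ under two members of $\mathcal G$, then Lemma 9 shows that this term is $O(n_{\rm rew}(\varepsilon))$. The terms that are polynomial in $S$ grow only as $1/\varepsilon$, up to $\Lambda$.

### 3.4 A Fixed Menu

Theorem 3 lets the menu vary, so a reward learner cannot count on any particular probe being available. With a fixed menu it can, and comparisons then have a real cost.

**Theorem 4.** Consider a single context with a finite menu. Let $S\ge C$ and $S\le n\le e^S$.

(a) Let $\mathcal G$ be any class with values in $[0,S]$, and let $\varepsilon\le1$. Suppose $n$ rewards suffice to find an $\varepsilon$-optimal action with probability $2/3$, for every member of $\mathcal G$. Then $\varepsilon^{-2}\exp(C\sqrt{S\log n})$ comparisons suffice to find a $2\varepsilon$-optimal action with probability $2/3$.

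(b) There is such a class for which $n$ rewards find the best action with probability $2/3$, while finding a $\frac12$-optimal action with that probability requires $\exp(c\sqrt{S\log n})$ comparisons.

For $n$ polynomial in $S$ and constant $\varepsilon$, the worst-case cost is $\exp(\Theta(\sqrt{S\log S}))=\kappa^{o(1)}$. The exponent comes from a trade-off. A reward gap smaller than $w$ can be measured at cost $e^{O(w)}$. There are at most $S/w$ larger gaps, and their sizes can be guessed.

## 4 Conclusions

For general reward classes, saturation does not change the minimax rates of learning from comparisons, up to logarithms. The learner recovers the information it needs by comparing poor actions with one another. A superpolynomial cost can still arise on a fixed menu, when the class stores information in the sizes of saturated gaps.

Our results are statistical: ClipDuel solves a linear program with one constraint per function, and efficient implementations for large classes remain open. We also do not treat KL-regularized objectives or stochastic transitions. Finally, a localized complexity for arbitrary probe sets in ordinary logistic bandits is still missing.

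## A Regret Analysis of ClipDuel (Theorem 2)

We use the one-round notation of (1). Unless marked otherwise, expectations in the one-round arguments are over $f\sim\pi$. Steps 2–4 and the bounds on $\mathbb E\Delta_f$ use only that $\eta$ bounds every $\eta(e)$. We may therefore assume $\eta>0$ and obtain the case $\eta=0$ as a limit.

### Step 1: Reduction to one round

**Lemma 3.** Suppose that for every context, $Q$ and $\pi$, some pair $e$ satisfies $\mathbb E\,\mathrm{cost}(f,e)-\gamma\eta(e)\le v$. Then the expected total cost of ClipDuel is at most $Tv+13\gamma\log N$.

*Proof.* By the minimax theorem, the program in line 3 has value at most $v$. Evaluate it at $f^*$, sum over rounds, and apply Lemma 1. ∎

For simple regret, $X_t$ is independent of $\hat a_t$, so $\mathrm{SR}_T$ equals the expected total cost divided by $T$.

### Step 2: Consequences of clipping

If $|Q(e)|\le\frac12$, then
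$$\mathbb E\min\{1,(f(e)-Q(e))^2\}\le4\eta(e),\qquad \mathbb E(f(e)-Q(e))^2\le9S^2\eta(e).\tag{2}$$
Indeed, clipping has no effect when $|f(e)|\le1$. Otherwise the clipped error is at least $\frac12$, while $|f(e)-Q(e)|\le\frac32S$.

For $Q(e)<u\le1$, Markov's inequality gives
$$\pi(f(e)\ge u)\le\frac{\eta}{(u-Q(e))^2},\tag{3}$$
and the same bound holds for lower tails.

If $Q(e)>\frac14$, then $\pi(f(e)\le\frac18)\le64\eta$, so $\mathbb Ef(e)\ge\frac18-72S\eta$. Consequently,
$$S\eta\le\tfrac1{2000}\ \text{ and }\ \mathbb Ef(e)\le\tfrac1{16}\quad\Longrightarrow\quad Q(e)\le\tfrac14.\tag{4}$$

**Lemma 4.** If $\eta<1/64$, then $\min_a\max_bQ(b,a)\le6\sqrt\eta$.

*Proof.* Write $a\succ b$ when $Q(a,b)>6\sqrt\eta$. This relation is irreflexive, and we show that it is transitive.

Suppose $a\succ b\succ b'$. Some $f$ has total squared clipped error at most $3\eta$ on the pairs $(a,b)$, $(b,b')$ and $(a,b')$. Each of its three errors is then at most $2\sqrt\eta$. Hence $f(a,b)$ and $f(b,b')$ exceed $4\sqrt\eta$, and $f(a,b')>8\sqrt\eta$. Since $8\sqrt\eta<1$, also $[f(a,b')]>8\sqrt\eta$, which gives $a\succ b'$.

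A maximal element of this partial order proves the claim. ∎

### Step 3: A maximal inequality

**Lemma 5.** Let $\nu$ be any distribution on $\mathcal F$, let $\mathcal E$ be a set of pairs with real centers $z(e)$, and let $r\ge1/(16T)$. Then
$$\nu\Big(\max_{e\in\mathcal E}|f(e)-z(e)|>2r\Big)\le32\,\mathfrak d\,\delta,\qquad \delta:=\max_{e\in\mathcal E}\mathbb E_\nu\min\Big\{1,\frac{(f(e)-z(e))^2}{r^2}\Big\}.$$

*Proof.* We may assume $\delta\le\frac12$. Let $f,g$ be independent with law $\nu$, and put $D=f-g$. Let $p$ be the probability of the event $G=\{\max_{e\in\mathcal E}|D(e)|>r\}$.

If $|f(e)-z(e)|>2r$ for some $e$, then for that pair $|g(e)-z(e)|\le r$ with probability at least $\frac12$. So the left side is at most $2p$, and we may assume $p>0$. For each fixed $e\in\mathcal E$ we also have $\mathbb E\min\{1,D(e)^2/r^2\}\le4\delta$.

Draw $D_1,\dots,D_{2\mathfrak d}$ independently, each conditioned on $G$. Choose $e_i\in\mathcal E$ as a function of $D_i$ so that $|D_i(e_i)|>r$. For $j\ne i$, independence gives $\mathbb E\min\{1,D_i(e_j)^2/r^2\}\le4\delta/p$.

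Call $i$ bad if $\sum_{j\ne i}D_i(e_j)^2>r^2$. By Markov's inequality, this has probability at most $8\mathfrak d\delta/p$. The indices that are not bad form a star, so at least half of the indices are always bad. Thus $8\mathfrak d\delta/p\ge\frac12$, that is, $p\le16\mathfrak d\delta$. ∎

### Step 4: Proof of the Level Lemma

Let $\rho>0$ be the probability to be bounded. Let $\nu$ be $\pi$ conditioned on that event, and put $\eta'=\eta/\rho$. Under $\nu$, every pair has mean squared clipped error at most $\eta'$.

Set $\tau=r/(256\mathfrak d)$. Partition $\mathcal B$ into at most $S/\tau+1$ *levels*, on each of which $\mathbb E_\nu f$ varies by at most $\tau$. Choose one *anchor* in each level. Let $\mathcal E$ consist of the pairs $(a,b)$ with $a\in\mathcal B$ and $b$ the anchor of its level. We choose their centers in two cases.

*Case 1: $|Q(e)|\le\frac18$.* Set $z(e)=Q(e)$. By (2) and $\frac14\le r\le S$,
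$$\mathbb E_\nu\min\{1,16(f(e)-z(e))^2/r^2\}\le1024\eta'\le1024S\eta'/r.$$

*Case 2: $|Q(e)|>\frac18$.* Set $z(e)=0$. By (3), $f(e)$ has sign opposite to $Q(e)$ with $\nu$-probability at most $64\eta'$. Since $|\mathbb E_\nu f(e)|\le\tau$, it follows that $\mathbb E_\nu|f(e)|\le\tau+128S\eta'$. Using $\min\{1,y^2\}\le|y|$,
$$\mathbb E_\nu\min\{1,16f(e)^2/r^2\}\le4\tau/r+512S\eta'/r.$$

Lemma 5 at scale $r/4$ now gives
$$\nu\Big(\max_{e\in\mathcal E}|f(e)-z(e)|>r/2\Big)\le\tfrac12+2^{15}\mathfrak dS\eta'/r.$$
By hypothesis and a union bound, some anchor $b$ has $f(b,\hat a)>u$ with $\nu$-probability at most $16(S/\tau+1)\eta'$.

If neither event occurs, every $a\in\mathcal B$ satisfies $f(a,\hat a)\le u+r/2+\frac18\le u+r$. This has $\nu$-probability zero, so the two bounds sum to at least one. Therefore $\frac12\le C\mathfrak dS\eta'/r$, which is the claim. ∎

### Step 5: Simple regret

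**Lemma 6.** Let $\hat a$ be any action with $\max_bQ(b,\hat a)\le\frac14$. Put $\mathcal T=\{a:Q(a,\hat a)\ge-\frac12\}$ and $M=\max_{a\in\mathcal T}f(a,\hat a)$. Then
$$\mathbb E\Delta_f(\hat a)\le\int_0^1\pi(M>y)\,dy+C\mathfrak dS\log(eS)\,\eta.$$

*Proof.* We integrate $\pi(\Delta_f(\hat a)>y)$ over $[0,S]$.

For $y\le1$, this probability is at most $\pi(M>y)+\pi(\max_{b\notin\mathcal T}f(b,\hat a)>0)$. Lemma 2 with $u=-\frac14$ and $r=\frac14$ bounds the second term by $C\mathfrak dS\eta$.

For $y>1$, Lemma 2 on the whole menu, with $u=\frac12$ and $r=y/2$, gives the bound $C\mathfrak dS\eta/y$. In both uses, the hypothesis of Lemma 2 follows from (3). ∎

Let $\hat a$ be the action chosen in line 1 of the algorithm. If $\eta>1/576$, then $\mathbb E\Delta_f(\hat a)\le S\le576S\eta$. Otherwise Lemma 4 gives $\max_bQ(b,\hat a)\le6\sqrt\eta\le\frac14$, so Lemma 6 applies.

Let $y_0=\max\{12\sqrt{\mathfrak d\eta},1/(4T)\}$ and $y\in[y_0,1]$. If $M>y$, then $f(a,\hat a)-Q(a,\hat a)>y/2$ for some $a\in\mathcal T$. All these pairs have $|Q|\le\frac12$. Lemma 5 at scale $y/4$ and (2) give $\pi(M>y)\le2048\,\mathfrak d\eta/y^2$. Integrating, we obtain in both cases
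$$\mathbb E\Delta_f(\hat a)\le\frac1{4T}+C\sqrt{\mathfrak d\eta}+\Gamma\eta,\qquad \Gamma=C\mathfrak dS\log(eS).\tag{5}$$

Choose a pair with $\eta(e)=\eta$. For $\gamma\ge2\Gamma$, Lemma 3 then holds with $v=1/(4T)+C\mathfrak d/\gamma$. Taking $\gamma=2\Gamma+\sqrt{\mathfrak dT/\log N}$ proves the first bound of Theorem 2.

### Step 6: Cumulative regret

Let $L=\log(eST)$. We verify Lemma 3 with $v=C(\mathfrak dS^2L/\gamma+1/T)$.

Write $R(\cdot)=\mathbb E\Delta_f(\cdot)$. Let $a_0$ minimize $R$ over actions, with value $R_0$. If some pair has $R(e)\le\gamma\eta(e)$, we are done. Otherwise
$$\eta(e)\le R(e)/\gamma\le S/\gamma\quad\text{for all }e.\tag{6}$$
It then suffices to show $R_0\le v$, because we may choose the pair $(a_0,a_0)$. We may assume $R_0\ge1/T$.

If $\gamma\le2000S^2$, then $\sqrt{\mathfrak dS/\gamma}\le1+\mathfrak dS/\gamma\le C\mathfrak dS^2/\gamma$. So (5) and (6) give $R_0\le v$.

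Suppose instead that $\gamma>2000S^2$. Then $S\eta\le1/2000$, and $\mathbb Ef(b,a_0)\le0$ for all $b$. By (4), Lemma 6 applies with $\hat a=a_0$. For $a\in\mathcal T$, the variable $f(a,a_0)$ has mean $R_0-R(a)$. By (2) and (6), its variance is at most $9S^2R(a)/\gamma$.

Fix $y\ge R_0/2$ and partition $\mathcal T$ into the sets
$$\mathcal T_j=\{a\in\mathcal T:2^jy\le y+R(a)-R_0<2^{j+1}y\},\qquad j\ge0.$$
On $\mathcal T_j$ we have $R(a)\le3\cdot2^jy$. Moreover, $f(a,a_0)>y$ requires a deviation of more than $2^jy$ from the mean. Lemma 5, centered at the means and at scale $2^{j-1}y$, gives
$$\pi(M>y)\le\sum_{j\ge0}\frac{C\mathfrak dS^2}{\gamma\,2^jy}\le\frac{C\mathfrak dS^2}{\gamma y}.$$
Lemma 6 and (6) now yield $R_0\le R_0/2+C\mathfrak dS^2L/\gamma$, so $R_0\le v$.

Taking $\gamma=S\sqrt{\mathfrak dTL/\log N}$ in Lemma 3 proves the second bound. ∎

## B Analysis for Arbitrary Reward Classes (Theorem 3)

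We use a quantity that lower bounds the cost of rewards and upper bounds the cost of comparisons. It is a decision-estimation coefficient in the spirit of Foster et al. (2023), maximized over menus.

Call $h\ge1$ *admissible at gap $r$* if there are a finite menu $\mathcal B\subseteq\mathcal A$, an action $b_0\in\mathcal B$, numbers $z(a)$, and a distribution $\nu$ on at most $N$ members of $\mathcal G$, such that for all $a\in\mathcal B$,
$$\mathbb E_\nu\min\{1,(g(a,b_0)-z(a))^2\}\le\frac1h,\qquad \nu\Big(\max_{b\in\mathcal B}g(b,a)\le r\Big)\le\frac14.\tag{7}$$
Let $H(r)$ be the supremum of the admissible values, or $0$ if there are none. The function $H$ is nonincreasing.

### Step 1: The Level Lemma without a dimension

**Lemma 7.** For a problem built on $\mathcal G$, the probability in Lemma 2 is at most $CS(1+H(r))\eta$.

*Proof.* Define $\rho$, $\nu$, $\eta'$ and the levels as in the proof of Lemma 2, now with $\tau=1/16$. There are at most $17S$ levels. If $S\eta'>1/2000$, we are done. Otherwise (4), applied under $\nu$ to both orientations of a pair, shows that $|Q|\le\frac14$ within each level.

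For some level $\mathcal L$, the event $\{\max_{b\in\mathcal L}f(b,\hat a)>u+r\}$ has $\pi$-probability at least $\rho/(17S)$. Condition $\pi$ on this event. We check (7) on the menu $\mathcal L$, with $b_0$ its anchor and $z(a)=Q(a,b_0)$.

By (2), the first quantity in (7) is at most $68S\eta'$. If $\max_{b\in\mathcal L}f(b,a)\le r$, then $f(a,\hat a)>u$. So the second quantity is at most $272S\eta'\le\frac14$. Hence $H(r)\ge1/(68S\eta')$, that is, $\rho\le68SH(r)\eta$. ∎

### Step 2: An upper bound for comparisons

Let $\hat a$ be the action chosen in line 1, and suppose $\eta\le1/576$. Repeat the proof of Lemma 6 with Lemma 7 in place of Lemma 2. Since $H$ is nonincreasing,
$$\mathbb E\Delta_f(\hat a)\le\int_0^1\pi(M>y)\,dy+CS\eta\int_{1/8}^S(1+H(r))\,dr.$$

Fix $y\in[24\sqrt\eta,1]$, and suppose $\rho:=\pi(M>y)>256\eta/y^2$. Condition $\pi$ on $\{M>y\}$. We check (7) at gap $y/2$ on the menu $\mathcal T$, with $b_0=\hat a$ and $z(a)=Q(a,\hat a)$.

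The first quantity in (7) is at most $4\eta/\rho$, by (2). An action within $y/2$ of the best in $\mathcal T$ has $f(a,\hat a)>y/2$, whereas $z(a)\le y/4$ by Lemma 4. So the second quantity is at most $64\eta/(\rho y^2)\le\frac14$. Hence $H(y/2)\ge\rho/(4\eta)$. In all cases, therefore,
$$\pi(M>y)\le256\eta/y^2+4H(y/2)\eta.$$

Use this for $y\ge\max\{10\varepsilon,24\sqrt\eta\}$, and the trivial bound for smaller $y$. We get
$$\mathbb E\Delta_f(\hat a)\le10\varepsilon+C\sqrt\eta+\Gamma'\eta,\qquad \Gamma'=C\int_{5\varepsilon}^1H(r)\,dr+CS\int_{1/8}^S(1+H(r))\,dr.$$
This also holds for $\eta>1/576$, since we may take $\Gamma'\ge576S$.

With $\gamma=2\Gamma'+C/\varepsilon$, Lemma 3 holds with $v=11\varepsilon$. Thus
$$n_{\rm cmp}(12\varepsilon)\le C\left(\frac{\Gamma'}{\varepsilon}+\frac1{\varepsilon^2}\right)\log N.\tag{8}$$

### Step 3: A lower bound for rewards

**Lemma 8.** If $n=n_{\rm rew}(\varepsilon)$ is finite and $r>4\varepsilon$, then $H(r)\log N\le C\varepsilon n\log(2n)/r$.

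*Proof.* Let $h$ be admissible. Shift each $g$ so that $g(b_0)=0$, and put $m=\lceil Ch^3\rceil$.

If $m\le N$, we first shrink the support of $\nu$. Draw $g_1,\dots,g_m$ independently from $\nu$, and let $a_i$ maximize $g_i$ on $\mathcal B$. Replace $\nu$ by the empirical distribution and $\mathcal B$ by $\{a_1,\dots,a_m\}$. This preserves the maximum of each $g_i$.

Given $a_j$, the functions $g_i$ with $i\ne j$ are independent with law $\nu$. Apply Hoeffding's inequality with a union bound over the $2m$ averages in (7). With positive probability, none exceeds its previous bound by more than $1/m+1/(8h)\le1/(4h)$. Fix such a sample. If $m>N$, keep the original menu and distribution.

In either case the hypotheses of Lemma 9 in Appendix D hold. With $k=\max\{1,\lfloor\log N/\log m\rfloor\}$, the problem in that lemma is built on $\mathcal G$ and has at most $N$ functions. Hence
$$\varepsilon\ge\frac r4\min\Big\{1,\frac{kh}{32n}\Big\}.$$
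Since $r>4\varepsilon$, this gives $kh\le128\varepsilon n/r\le32n$. In particular $\log m\le C\log(2n)$. The claim follows from $\log N\le2k\log m$. ∎

Apply Lemma 8 at accuracy $\varepsilon$ to the first integral in $\Gamma'$, and at accuracy $1/40$ to the second. Since $n_{\rm rew}(1/40)\le n_{\rm rew}(\varepsilon)$,
$$\Gamma'\log N\le C\Lambda\big(\varepsilon\,n_{\rm rew}(\varepsilon)+S\,n_{\rm rew}(1/40)\big)+CS^2\log N.$$
Substituting into (8) proves Theorem 3. ∎

## C Analysis for a Fixed Menu (Theorem 4)

Put $w=\sqrt{S\log n}$. Then $\log S\le\log n\le w\le S$ and $(S/w)\log n=w$.

### Step 1: Simulating rewards

Let $\tau=1/(10\sqrt n)$. A *test* of a pair $e$ repeats the comparison $e^{Cw}$ times and computes the logit $\hat z$ of the empirical winning frequency. By Hoeffding's inequality, that frequency is within $\tau\dot\mu(w+2)$ of its mean, except with probability $1/(10n^2)$. Call such a test accurate. For an accurate test:

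- if $|\hat z|\le w+1$, then $|\hat z-f^*(e)|\le\tau$;
- if $|\hat z|>w+1$, then $|f^*(e)|\ge w$.

We run the reward learner while keeping a list of *roots*, each with a guessed value. When the learner requests $a$, we test $(a,b)$ for every root $b$. If some test gives $|\hat z|\le w+1$, the value of $a$ is that root's value plus $\hat z$. Otherwise $a$ becomes a root, and its value is guessed uniformly from $[-1,S+1]$.

The learner receives the value of $a$ plus standard Gaussian noise. We abort if more than $m=\lfloor S/w\rfloor+1$ roots are needed. One run uses at most $n^2$ tests, and hence $e^{Cw}$ comparisons.

### Step 2: Proof of (a)

Consider an *informed* run, in which each guess is uniform on the interval of radius $\tau$ around the true reward. At most $m$ guesses are made. So any event has, in the actual run, at least $(\tau/S)^m\ge e^{-Cw}$ times its probability in the informed run.

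In the informed run, all tests are accurate with probability at least $9/10$. On that event the roots have rewards at least $w$ apart, there is no abort, and every value is within $2\tau$ of the truth. The run then coincides with one that never aborts and forces all values to be this accurate.

By convexity and the chain rule, the KL divergence between the learner's observations in the forced run and under true rewards is at most $n(2\tau)^2/2=1/50$. By Pinsker's inequality, the informed run returns an $\varepsilon$-optimal action with probability at least $\frac23-\frac1{10}-\frac1{10}$.

Consequently, $e^{Cw}$ independent actual runs produce at least one $\varepsilon$-optimal action with probability $5/6$. Compare each pair of outputs $Cw/\varepsilon^2$ times. With probability $5/6$, this estimates every clipped difference within $\varepsilon/4$. The output whose largest estimated defeat is smallest is then within $\varepsilon/2$ of the best output. This proves (a).

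### Step 3: Proof of (b)

We encode the best action in the rewards of poor ones, as in Amin et al. (2011), and place those rewards far apart.

Let $m=\lceil S/w\rceil$ and $q=\lfloor n^{1/8}\rfloor$. The menu contains *candidates* $u\in\{0,\dots,q-1\}^m$ and *probes* $j\in\{1,\dots,m\}$. For each candidate $v$, define
$$g_v(u)=S-1+\mathbf 1\{u=v\},\qquad g_v(j)=\frac{(j-1)S}{m}+\frac{v_j}{q}.$$
Sampling each probe $Cq^2\log(2m)$ times recovers $v$ with probability $2/3$. Since $m\le2\sqrt n$, this uses at most $n$ rewards when $S$ is large enough.

Each probe is separated from every other action by at least $w/2-2$, in an order that does not depend on $v$. Let $v$ be uniform. Couple a comparison learner with a run in which a probe and a different action are ranked by that order, and all other comparisons are fair coins. This second run is independent of $v$.

The two runs agree until $v$ is queried or a comparison with a probe goes against the order. So the probability of returning $v$ after $T$ comparisons is at most
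$$Te^{2-w/2}+(2T+1)q^{-m}.$$
For large $S$ we have $q^m\ge e^{w/9}$, so success with probability $2/3$ requires $T\ge e^{w/10}$. ∎

## D Lower Bound (Theorem 1)

### Step 1: A testing lemma

**Lemma 9.** Let $\nu$ be a finitely supported distribution on reward functions on a finite menu. Suppose there are numbers $z(a)$ such that, for every action $a$,
$$\mathbb E_\nu\min\{1,(g(a)-z(a))^2\}\le2/h,\qquad \nu(\Delta_g(a)\ge r)\ge\tfrac12.$$
Take $k$ contexts with this menu, each of probability $p=\min\{1/k,h/(32T)\}$. Give the remaining probability to a context with a single action. Draw the $k$ reward functions independently from $\nu$. Then, under either kind of feedback, every learner has average simple regret at least
$$\frac r4\min\Big\{1,\frac{kh}{32T}\Big\}.$$

*Proof.* Fix a context $i$, with reward function $g$. We compare three joint laws of the reward functions, the history and the output. They differ only in the function that generates feedback at context $i$:

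- $\mathbb P$ uses $g$;
- $\mathbb Q$ uses $z$;
- $\mathbb P'$ uses $g(a)$ where $|g(a)-z(a)|\le1$, and $z(a)$ elsewhere.

Let $Z$ be the sum of $\min\{1,(g(a)-z(a))^2\}$ over all plays of actions at context $i$. Under $\mathbb Q$, the history and the output are independent of $g$. Hence $\mathbb E_{\mathbb Q}Z\le\frac18$ for comparisons and $\mathbb E_{\mathbb Q}Z\le\frac1{16}$ for rewards.

Bernoulli laws with logits $y,y'$ have divergence at most $(y-y')^2/8$. By the chain rule, $\mathrm{KL}(\mathbb Q\|\mathbb P')$ is at most $\mathbb E_{\mathbb Q}Z/4$ for comparisons and $\mathbb E_{\mathbb Q}Z/2$ for rewards. In both cases the total variation distance is at most $\frac18$.

Let $G$ be the event that the recommendation at $i$ has gap at least $r$ and that no action with $|g(a)-z(a)|>1$ is played at $i$. Then $\mathbb Q(G)\ge\frac12-\frac18$, and $\mathbb P(G)=\mathbb P'(G)\ge\frac14$. Summing over contexts gives simple regret at least $kpr/4$. ∎

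### Step 2: Simple regret

Let $K=\lfloor\mathfrak d/2\rfloor\ge2$. The assumptions of Theorem 1 imply $T\ge1024kK$.

Use $K$ actions, of which a uniformly random one has reward $r$ and the rest have reward $0$. Lemma 9 applies with $z=0$ and $h=2K/\min\{1,r^2\}$. The class has $K^k\le N$ members and star number at most $2K\le\mathfrak d$.

The choices $r=\sqrt{kK/T}$ and $r=S$ give the lower bounds $\sqrt{kK/T}/64$ and $SkK/(64T)$. The larger of the two proves the first claim.

### Step 3: Cumulative regret

Put $J=\lceil\sqrt{T/(kK)}\rceil$ and $V=\sqrt{TK/k}\ge32$. There are $k$ groups of $J$ contexts, and all contexts are equally likely. Each context has a safe action with reward $S/2$ and $K$ other actions.

A *cell* is a context together with one of its other actions. In each group, independently, one uniformly random cell has reward $S$ and the remaining cells have reward $0$. The class has $(JK)^k\le(2T)^k\le N$ members and star number at most $2K$.

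Fix a group. Couple the true run with a run in which this group has no good cell. The two agree until the good cell is played. Order the cells by their first play in the second run, placing unplayed cells last. The rank of the good cell is uniform on $JK\ge V$ values, so it exceeds $V/4$ with probability at least $\frac34$.

The number of visits to the good cell's context is binomial with mean $T/(kJ)\ge V/2\ge16$. By Chebyshev's inequality, it is at least $V/4$ with probability at least $\frac34$. So both events hold with probability at least $\frac12$, and then there are two cases:

- If the good cell is ever played, at least $V/4-2\ge V/8$ other cells were played first, each at cost at least $S/4$.
- If it is never played, each visit to its context costs at least $S/2$.

In either case the group contributes regret at least $SV/32$. Summing over groups, the average regret is at least $kSV/64=S\sqrt{kKT}/64$. The argument is the same under both kinds of feedback. ∎
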